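# Weak continuity of predictive distributions for Markov multi-state processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchangeable, consistent Markov processes in which each individual moves through a countable set of states, and ask when the prediction for a new individual is continuous in the observed transition times. For the two states alive and dead, Dempsey and McCullagh showed that the answer is the harmonic process. We give the answer for every progressive process. Apart from independent transitions, it is a superposition of time-changed Markov chains of three types, modelled on the linear death, Poisson and Yule chains. The time change must be harmonic for the first and third types, and gamma for the second. For arbitrary transition graphs, we classify the processes whose predicted trajectory is continuous. We finish by determining, for finite progressive models, when predictions withstand ties created by rounding.

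## 1 Introduction

### 1.1 Background

This paper classifies the exchangeable Markov models for event histories whose predictions are insensitive to the breaking of ties. Dempsey and McCullagh (2014a, 2017) solved this problem for survival times. They proved that a Markov survival process has weakly continuous predictive distributions if and only if it is iid exponential or harmonic, the latter having Lévy measure $\nu e^{-\rho z}dz/(1-e^{-z})$. A companion paper gives an analogue for branching models with product-form splitting rules (Dempsey and McCullagh, 2014b).

Many studies record more than one kind of event. Exchangeable, consistent Markov processes with finitely many states were described by Crane (2014) and Dempsey (2021) in terms of a measure on stochastic matrices. With weak continuity in mind, Dempsey proposed attaching a separate harmonic process to each edge of the transition graph. To our knowledge, no classification of the weakly continuous multi-state processes has been given.

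We give one for countable state spaces, with no regularity assumption on the rates. Theorem 2.5 treats continuity of the predicted state probabilities for progressive processes, and its two-state case is the theorem of Dempsey and McCullagh. Theorem 2.6 treats continuity of the predicted trajectory for all transition graphs. The solutions are not confined to edgewise harmonic processes. In particular, the gamma process, which is discontinuous as a model for survival times, is one of three solutions for recurrent events.

The ingredients of these solutions are familiar from the conjugate analysis of counting processes (Lo, 1982; Hjort, 1990; Kim, 1999; Broderick et al., 2015). Lévy time changes of the Poisson, linear death and linear birth chains were studied by Bretó and Ionides (2011). The main work here is to show that continuity permits nothing else. With two states this follows from a recursion for a single sequence. In general the unknown is a measure on matrices, and we must show that it is carried by one-parameter semigroups. The argument turns on the independence of a sum and a ratio, in the spirit of Lukacs (1955).

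### 1.2 Sample trajectories

Let $S$ be a countable set of states. A *configuration* $x$ is a finite multiset of states, and multisets are written additively. A *move* is a pair $g=(a,b)$ with $a\ne b$, and we put $g^-=a$, $g^+=b$. For a finite multiset $D$ of moves, $D^-$ and $D^+$ are the configurations of origins and destinations. A *step* $(D;x)$, with $D$ non-empty, is an event in which some particles simultaneously make the moves $D$, while the others remain in the configuration $x$.

A *record* on $[0,\tau]$ gives, for each of $n$ particles, a finite sequence of states and the strictly increasing times in $(0,\tau)$ at which it moves. Initial states are arbitrary. Records converge if their state sequences eventually agree and their transition times converge. Thus a small perturbation can break a tie between particles, but it does not change the route taken by any particle.

## 2 Exchangeable Markov multi-state processes

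### 2.1 Kolmogorov consistency

**Definition 2.1.** A *Markov multi-state process* is a family of Markov chains on $S^n$, $n\ge1$, in which each labelled transition of type $(D;x)$ has rate $\lambda(D;x)\ge 0$, where
$$
\lambda(D;x)=\lambda(D;x+a)+\sum_{b\ne a}\lambda(D+(a,b);x)\qquad(a\in S). \tag{2.1}
$$
The chain for one particle is assumed to have finite exit rates and not to explode.

Equation (2.1) says that deleting a particle leaves the law of the others unchanged. An *edge* is a move $g$ with $\lambda(g;0)>0$. The process is *progressive* if, for any states $a$ and $c$, the directed paths from $a$ to $c$ have bounded length. This excludes cycles, and for finite $S$ it means exactly that there are none. Survival, competing risks, irreversible illness–death and counting processes are all progressive.

### 2.2 Sequential description

Let $\zeta(x)$ be the total rate of leaving the configuration $x$. A record with steps $(D_j;x_j)$ and configuration $X(t)$ at time $t$ has density
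$$
\exp\Big(-\int_0^\tau\zeta(X(t))\,dt\Big)\prod_j\lambda(D_j;x_j).
$$
The record is *possible* if this density is positive. Its predictive distribution, for a new particle with a given initial state, is the ratio of the densities for $n+1$ and $n$ particles.

By (2.1), $\zeta(x+a)-\zeta(x)=\sum_{b\neq a}\lambda((a,b);x)$. The new particle is therefore a Markov chain with rates $\lambda((a,b);X(t))$ between observed steps. At an observed step $(D;x)$ it moves according to the stochastic matrix
$$
M(D;x)_{aa}=\frac{\lambda(D;x+a)}{\lambda(D;x)},\qquad
M(D;x)_{ab}=\frac{\lambda(D+(a,b);x)}{\lambda(D;x)} .
$$

**Definition 2.2.** Suppose that every possible record has a neighbourhood of possible records, so that predictions remain defined after a small perturbation.

1. The process is *weakly continuous* if the predictive probability of being in state $b$ at time $t$, starting from $a$, is continuous at every possible record having no transition at $t$, for all $a,b,t$.
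2. It is *path continuous* if the predictive law of the new particle's whole record is weakly continuous at every possible record.

Path continuity implies weak continuity, and for survival processes the two coincide. They can differ when the new particle is able to make several moves in quick succession.

**Proposition 2.3.** A process is weakly continuous if and only if the following holds. Whenever $D,D'$ are non-empty and $\lambda(D+D';x)>0$, the steps $(D;x+D'^-)$ and $(D';x+D^+)$ have positive rates, and
$$
M(D+D';x)=M(D;x+D'^-)\,M(D';x+D^+). \tag{2.2}
$$
In that case the joint predictive law at any finite set of times, none of them an observed transition time, is also continuous.

*Proof.* Let $H_x(t)$ be the semigroup with rates $\lambda((a,b);x)$. It is stochastic because the process does not explode. Its rows are continuous in total variation, and this mode of convergence is preserved by products of stochastic matrices. The predictive transition matrix is an alternating product of matrices $H$ and $M$.

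Suppose that the process is weakly continuous. Take a record whose only step is $(D+D';x)$, at time $s<t$, and delay the moves $D'$ by $\epsilon$. For small $\epsilon$ the new record is possible, so both rates are positive. Letting $\epsilon\to0$, and then $s,t\to0$, gives (2.2).

Conversely, a small perturbation divides each step into consecutive steps in one of finitely many ways. By induction these have positive rates, and their matrices multiply to the original one. The intervening factors $H$ tend to the identity. Hence the transition matrices between any two times other than observed transition times converge, and so do the joint laws. ∎

### 2.3 Graded processes

Let $A\neq0$ be a non-negative matrix on $S$ with zero diagonal and finite row sums $q_a$. Put $Q=A-\operatorname{diag}(q)$.

**Definition 2.4.** The generator $Q$ is *graded with slope* $\kappa\in\{1,0,-1\}$ if

1. $q_a-q_b=\kappa$ whenever $A_{ab}>0$;
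2. the graph of $A$ has no cycles, and all its paths from $a$ to $c$ have the same length $w(a,c)$.

The second condition follows from the first if $\kappa\ne0$. The linear death, Poisson and Yule chains have slopes $1$, $0$ and $-1$. A graded chain does not explode, since its exit rate increases by at most one at each jump.

Put $\eta(z)=\int_0^ze^{\kappa s}ds$. Integrating over the jump times along each path gives
$$
(e^{zQ})_{ac}=e^{-q_az}\,(e^{\eta(z)A})_{ac}. \tag{2.3}
$$
Let $K$ be the set of moves $g=(a,c)$ joined by a path of $A$. For $g\in K$ the last factor in (2.3) is $\gamma_g\,\eta(z)^{w(g)}$, where $\gamma_g=(A^{w(g)})_{ac}/w(g)!$.

For $\nu,\rho>0$, define the Lévy measure
$$
\Lambda(dz)=\frac{\nu e^{-\rho z}}{1-e^{-z}}\,dz\quad(\kappa=\pm1),\qquad
\Lambda(dz)=\frac{\nu e^{-\rho z}}{z}\,dz\quad(\kappa=0). \tag{2.4}
$$
In each case $\Lambda(dz)=\nu e^{-\sigma z}dz/\eta(z)$, where $\sigma=\rho-1$ if $\kappa=1$, and $\sigma=\rho$ otherwise.

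A *graded component* is obtained by running independent copies of the chain $Q$ on a common clock, the driftless subordinator with Lévy measure $\Lambda$. Its edge set is $K$. Extend $w$ and $q$ additively to multisets. For $D$ in $K$, put $w=w(D)$ and $\theta=\sigma+q(x+D^-)$. Then (2.3) and integration by parts give the rates
$$
\lambda(D;x)=\nu\prod_{g\in D}\gamma_g\int_0^\infty e^{-\theta z}\eta(z)^{w-1}dz
=\frac{\nu\,(w-1)!\,\prod_{g\in D}\gamma_g}{\theta(\theta-\kappa)\cdots(\theta-(w-1)\kappa)}. \tag{2.5}
$$
The factors in the denominator are positive: for $\kappa=1$ the smallest is $\rho+q(x+D^+)$.

A component is *pooled harmonic* if $w(g)=1$ for every edge. In that case $\kappa=1$, and $q$ is the indicator function of a set $J$, the pool. At a jump of size $z$, each particle in $J$ leaves with probability $1-e^{-z}$, and chooses a destination outside $J$ from its row of $A$.

An *independent component* is a system of independent Markov chains. A *graded process* is a process whose rate function is the sum of an independent component, possibly zero, and at most countably many graded components, all with pairwise disjoint edge sets.

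### 2.4 Weak continuity of predictions

**Theorem 2.5 (Continuity of predictions).** *Every graded process is weakly continuous. A progressive Markov multi-state process is weakly continuous if and only if it is graded.*

*Proof of the first assertion.* Since the edge sets are disjoint, a step of positive rate with two or more moves belongs to a single graded component, and only that component contributes to $M$. By (2.5), $M(D;x)$ is the mean of $e^{zQ}$ under the density proportional to $e^{-\theta z}\eta(z)^{w-1}$. The Laplace transform of this density is
$$
\prod_{i=0}^{w-1}\frac{\theta-i\kappa}{\theta-i\kappa+s},
$$
so $z$ is a sum of independent exponential variables. Writing $R(\theta)=\theta\int_0^\infty e^{-\theta z}e^{zQ}dz$, we obtain
$$
M(D;x)=R(\theta)R(\theta-\kappa)\cdots R(\theta-(w-1)\kappa). \tag{2.6}
$$
The moves $D$ reduce $\theta$ by $\kappa w(D)$, so (2.2) follows. The required rates are positive by (2.5). ∎

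The converse is proved in Appendix A. There we show that the edges fall into classes within which ties can occur. On each class, (2.2) forces the jumps of the process to have the form $e^{zQ}$, and then determines the law of $z$.

For path continuity, no condition on the transition graph is needed.

**Theorem 2.6 (Continuity of predicted trajectories).** *A Markov multi-state process is path continuous if and only if it is a graded process whose graded components are all pooled harmonic.*

*Proof.* Give each particle a counter, so that a move $(a,b)$ lifts to the moves $((a,i),(b,i+1))$, $i\geq0$, with rates that ignore the counters. The lifted process is progressive.

Suppose that the original process is path continuous. The state and counter at time $t$ are continuous functions of a trajectory unless it jumps at $t$. Such a jump has predictive probability zero when $t$ is not an observed transition time. The lifted process is therefore weakly continuous, and hence graded. Every edge raises the counter by exactly one, so $w=1$ on every edge, and the lifted components are pooled harmonic.

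Whether two edges can be tied does not depend on their counters. So the edge set of each lifted graded component consists of all lifts of some set $K$. No state is both an origin and a destination in $K$, since otherwise two lifts would form a path. By (2.5), the entry of $A$ at any lift of $g$ is $\rho\lambda(g;0)/\nu$, whatever the counter. Each of these components therefore descends to a pooled harmonic component on $S$. The remaining edges are never tied, and form an independent component.

Conversely, the lift of a process of the stated form is graded. Fix a possible record, and a countable dense set of times that contains $\tau$ and avoids its transition times. Consider the events that specify the new particle's state and counter at finitely many of these times. By Proposition 2.3, their predictive probabilities are continuous at the record. These events, with the empty set, form a $\pi$-system, and every open set of trajectories is a countable union of them. Convergence on such a class implies weak convergence (Billingsley, 1999, Theorem 2.2). ∎

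### 2.5 Examples

**Example 1 (Survival).** With two states and one edge, a graded generator has $q=(1,0)$ and $\kappa=1$. For $d$ failures and $r$ survivors, (2.5) is
$$
\frac{\nu\,\Gamma(d)}{(\rho+r)\cdots(\rho+r+d-1)}.
$$
Theorem 2.5 thus gives the harmonic and iid exponential processes of Dempsey and McCullagh.

**Example 2 (Recurrent events).** Let the state count events, so that all moves are upward, and suppose that any two unit moves can be tied. Under weak continuity the unit moves lie in one component, whose edge set then contains every upward move. Hence $Q$ is a pure birth generator with $q_a=q_0-\kappa a$. There are exactly three families.

| State space | Birth rate $q_a$ | Clock | Events per particle at a jump |
|---|---|---|---|
| $\{0,\dots,m\}$ | $m-a$ | harmonic | binomial |
| $\{0,1,\dots\}$ | $q_0$ | gamma | Poisson |
| $\{0,1,\dots\}$ | $q_0+a$ | harmonic | negative binomial |

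**Example 3 (Strata).** Take several live states, one for each covariate value, each with a single edge to death. Weak continuity holds exactly when the strata form independent groups, each of which is either a harmonic process that ignores the stratum or a single iid exponential stratum.

For instance, suppose that stratum $a$ has cumulative hazard $c_aZ(t)$, with $c_a>0$ and $Z$ a common finite subordinator with jumps, as in Kalbfleisch (1978). Ties occur between all strata, so continuity requires equal marginal death rates. No choice of Lévy measure gives continuous predictions unless all the $c_a$ are equal.

**Example 4 (Competing risks).** Take one live state and several absorbing states. Under weak continuity, the causes that admit ties form groups, each with its own harmonic process. Within a group, causes are assigned to failures independently with fixed probabilities. In particular $\lambda(e+f;0)^2=\lambda(2e;0)\lambda(2f;0)$ for causes $e,f$ in the same group. By the Cauchy–Schwarz inequality, this excludes proportions drawn from a Dirichlet distribution at each jump, as in the beta-Dirichlet process of Kim, James and Weissbach (2012).

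**Example 5 (Cycles).** The progressive hypothesis cannot be omitted from Theorem 2.5. Let $S$ be finite, with at least two states. At Poisson times, draw a strictly positive probability vector $\pi$ from an arbitrary fixed law, and let every particle choose its state afresh from $\pi$. The rows of $M(D;x)$ are identical and depend only on $x+D^+$, so (2.2) holds. The process is not graded, because $(a,b)$ and $(b,a)$ can be tied.

## 3 Ties created by numerical rounding

Rounding may produce a tie between edges of different components, which the model regards as impossible. Call a graded process *stable under rounding* if the state probabilities of Definition 2.2 extend continuously to all records whose moves are edges and which have no transition at $t$. The prediction then does not depend on how any tie is broken.

When $S$ is finite, the graph of $A$ has a terminal edge, so every graded component has slope one.

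**Theorem 3.1.** *A progressive graded process on a finite state space is stable under rounding if and only if both of the following hold.*

1. *For each graded component, $q$ is unchanged along every edge of the independent component.*
2. *For any two graded components, $AA'=A'A$. In addition, either $(q,\rho)=(q',\rho')$, or $q$ is unchanged along the edges of $K'$ and $q'$ is unchanged along those of $K$.*

The proof is in Appendix B.

The edgewise harmonic process of Dempsey (2021), with parameters $(\nu_{ab},\rho_{ab})$, is path continuous by Theorem 2.6. On a finite acyclic graph, it is stable under rounding exactly when $\rho_{ab}$ does not depend on $b$ and no state has both an incoming and an outgoing edge. It is therefore not stable for the illness–death model.

For that model, suppose that ties can occur among onsets of illness, and also among deaths of ill patients. If these two edges lie in different components, then $AA'\ne A'A$. The only stable choice is a single component, which is the first family of Example 2 with $m=2$.

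## 4 Conclusion

The harmonic survival process is the simplest member of a class of processes whose predictive matrices are products of resolvents. This class contains every weakly continuous progressive process. Its pooled harmonic members are the path continuous processes on any transition graph. We have not classified the processes with cycles that are continuous only in their state probabilities. Example 5 shows that they include an infinite-dimensional family, even with two states.

## Appendix A. Proof of Theorem 2.5

Assume throughout that the process is progressive and satisfies the condition of Proposition 2.3. We use two standard facts.

- A finite signed measure on a countable product of unit intervals is determined by its mixed moments.
- Suppose that the law of an $S$-valued array $(Z_{a,i}:a\in S,\ i\ge1)$ is invariant under separate permutations of $i$ for each $a$. Then there is a random stochastic matrix $P$, given which the variables are independent and $Z_{a,i}$ has law $P_{a\cdot}$. This is de Finetti's theorem for partially exchangeable sequences (Aldous, 1985, §3).

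### A.1 Classes of edges

Write $\lambda(D)=\lambda(D;0)$, and call $D$ *feasible* if $\lambda(D)>0$. By (2.1), adding a particle cannot increase $\lambda$, so non-empty parts of a feasible multiset are feasible.

If $D$ is feasible, then $\lambda(D;x)>0$ for every $x$. Indeed, (2.1) gives a step $(D+D';x')$ of positive rate with $x'+D'^-=x$. Either $D'$ is empty, or Proposition 2.3 applies.

If an edge $g$ belongs to no feasible pair, then (2.1) shows that $\lambda(g;x)$ does not depend on $x$. Such edges form an independent component.

**Lemma A.1.** *The other edges are partitioned into classes, such that a multiset of two or more edges is feasible if and only if it lies in one class. A class containing $(a,b)$ and $(b,c)$ contains $(a,c)$.*

*Proof.* If $D+D'$ and $D+g$ are feasible, then so is $D+D'+g$, because (2.2) gives
$$
M(D+D';0)_g\ge M(D;D'^-)_g\,M(D';D^+)_{g^+g^+}>0 .
$$
In particular, if $e+f$ and $e+g$ are feasible, so is $f+g$. Feasibility of pairs is therefore an equivalence relation on these edges. By induction, every multiset in a class is feasible.

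If $f=(a,b)$ and $g=(b,c)$ lie in one class, then $a\ne c$ and
$$
M(f+g;0)_{ac}\ge M(f;b)_{ab}\,M(g;b)_{bc}>0 .
$$
So $(a,c)$ lies in the same class. ∎

Fix a class $K$. It remains to show that the rates on $K$ are those of a graded component. From now on, $D,D',D''$ denote non-empty multisets in $K$.

A state $b$ is *intermediate* for $(a,c)\in K$ if $(a,b),(b,c)\in K$. An edge with no intermediate state is *elementary*. The *height* of $(a,c)$ is the greatest length of a path in $K$ from $a$ to $c$. It is finite, and a longest path consists of elementary edges.

### A.2 A beta integral

Since there are no cycles, each diagonal entry of the product in (2.2) is the product of the corresponding diagonal entries. It follows that the positive number
$$
B(D,D')=\frac{\lambda(D;x+D'^-)\,\lambda(D';x+D^+)}{\lambda(D+D';x)} \tag{A.1}
$$
does not depend on $x$. Dividing a step into three parts in two ways gives
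$$
B(D,D')\,B(D+D',D'')=B(D,D'+D'')\,B(D',D''). \tag{A.2}
$$
Next take the entry $g=(a,c)\in K$ of (2.2), and apply (A.1) to the terms $b=a$ and $b=c$ of the matrix product. This gives
$$
\begin{aligned}
&\{B(D,D')-B(D+g,D')-B(D,D'+g)\}\,\lambda(D+D'+g;x)\\
&\qquad=\sum_{b\text{ intermediate}}\lambda(D+(a,b);x+D'^-)\,\lambda(D'+(b,c);x+D^+).
\end{aligned} \tag{A.3}
$$

**Lemma A.2.** *There are a constant $\nu>0$ and a positive additive function $w$ such that every elementary edge $f$ satisfies $w(f)=1$, $B(D,f)=B(f,D)=\nu/w(D)$, and*
$$
\frac{B(D+f,D')}{B(D,D')}=\frac{w(D)}{w(D)+w(D')},\qquad
\frac{B(D,D'+f)}{B(D,D')}=\frac{w(D')}{w(D)+w(D')}. \tag{A.4}
$$
*Consequently, if either $D$ or $D'$ consists of elementary edges,*
$$
B(D,D')=\nu\int_0^1u^{w(D)-1}(1-u)^{w(D')-1}du. \tag{A.5}
$$

*Proof.* Fix an elementary $f$, and put $\alpha(D)=1/B(f,D)$ and $\beta(D)=1/B(D,f)$. Let $p$ be the first ratio on the left of (A.4). By (A.3), the second is $1-p$. Applying (A.2) to $(f,D,D')$ and to $(D,f,D')$ gives
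$$
p=\frac{\alpha(D)}{\alpha(D+D')},\qquad \frac p{\beta(D)}=\frac{1-p}{\alpha(D')}.
$$
Hence
$$
\alpha(D+D')=\alpha(D)+\alpha(D')\,\alpha(D)/\beta(D).
$$
Evaluate $\alpha(D+f)$ by this formula in both orders. Since $\alpha(f)=\beta(f)$, we find that $\alpha=\beta$, and therefore that $\alpha$ is additive. Denote this function by $\alpha_f$.

If $e$ is also elementary, we can evaluate $B(D+f,e)/B(D,e)$ in two ways:
$$
\frac{\alpha_f(D)}{\alpha_f(D)+\alpha_f(e)}=\frac{\alpha_e(D)}{\alpha_e(D)+\alpha_e(f)}.
$$
Here $\alpha_f(e)=1/B(f,e)=\alpha_e(f)$, so $\alpha_f=\alpha_e$. The common function takes a single value $1/\nu$ on elementary edges. Put $w=\nu\alpha_e$. This proves (A.4), and (A.5) follows by adding elementary edges one at a time. ∎

### A.3 The dislocation measure

Given a step $(D;0)$, the ratios of rates define, by (2.1), a partially exchangeable law for the destinations of further particles. Hence there is a finite measure $\mu_D$ on stochastic matrices such that, for every multiset $C$ of moves,
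$$
\lambda(D+C;x)=\int P^C\chi^x\,d\mu_D .
$$
Here $\chi_a=P_{aa}$, $P^C=\prod_{g\in C}P_g$ and $\chi^x=\prod_{a\in x}\chi_a$. Comparison of moments gives $\mu_{D+C}=P^C\mu_D$ for $C$ in $K$. Also, $P_g=0$ almost everywhere for moves $g\notin K$.

For a pair of matrices $(P,P')$, a prime indicates a function of $P'$. For $g=(a,c)$ put
$$
V_g=P_g\chi'_c,\qquad W_g=\chi_aP'_g .
$$
These are the probabilities of making the single move $g$ at the first, and at the second, of two successive jumps.

**Lemma A.3.** *For each $D$, $\mu_D$-almost everywhere, $\chi_a>0$ for every state $a$ and $P_f>0$ for every elementary $f$.*

*Proof.* Call a state *active* if an edge of $K$ leaves it. At other states, $\chi_a=1$.

Let $P,P'$ be independent, with laws proportional to $\chi^{D'^-}\mu_D$ and $\chi^{D^+}\mu_{D'}$. Let $P''$ have law proportional to $\mu_{D+D'}$, and let $U$ be an independent beta variable with parameters $w(D),w(D')$. For elementary $f$, (A.1) and (A.4) give
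$$
E(V_f^iW_f^j)=\frac{B(D+if,D'+jf)}{B(D,D')}\,E\{(P''_f)^{i+j}\}
=E\{U^i(1-U)^j(P''_f)^{i+j}\}.
$$
So $(V_f,W_f)$ is distributed as $(UP_f'',(1-U)P_f'')$. The events $\{V_f>0\}$ and $\{W_f>0\}$ therefore agree almost surely, and have positive probability. Both are rectangles in $(P,P')$, so their sides agree almost surely.

Use the second sides with $D=f$, and the first sides with $D'$ a single edge. We find that, almost everywhere under each of the measures $\mu_D$,

(i) $\chi_{f^+}>0$ implies $P_f>0$;

(ii) if $\chi_c>0$ for some active $c$, then $P_f>0$ implies $\chi_{f^-}>0$.

Fix an active state $a$, and put $\lambda_0(D)=\mu_D\{\chi_a=0\}$. By (A.1), $\chi''_a$ and $\chi_a\chi'_a$ have the same moments, and hence the same law. Take $D=g'$ and $D'=g$, where both edges leave $a$. Then $\chi_a>0$ almost surely, and so
$$
\frac{\lambda_0(g+g')}{\lambda(g+g')}=\frac1{\lambda(g;g'^+)}\int_{\{\chi_a=0\}}\chi_{g'^+}\,d\mu_g. \tag{A.6}
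$$

Since $P$ is stochastic, $\lambda_0(D)=\sum_g\lambda_0(D+g)$, summed over edges $g=(a,c)$ of $K$. Suppose that the term for $g$ is positive. As $P_g\mu_D=P^D\mu_g$, the event $\{\chi_a=0,\ P_g>0\}$ has positive $\mu_g$-measure, so $\lambda_0(2g)>0$. By (A.6), the event $\{\chi_a=0,\ \chi_c>0\}$ has positive $\mu_g$-measure. If $c$ were active, we could apply (i) and (ii) backwards along an elementary path from $a$ to $c$, obtaining $\chi_a>0$ on this event. Hence $c$ is inactive.

The sum may therefore be restricted to the set $G$ of edges of $K$ from $a$ to inactive states. For $g,g'\in G$, the right side of (A.6) is $\lambda_0(g)/\lambda(g)$. Thus
$$
\lambda_0(g)=\frac{\lambda_0(g)}{\lambda(g)}\sum_{g'\in G}\lambda(g+g')
\le\lambda_0(g)\Big(1-\frac{\lambda(g;a)}{\lambda(g)}\Big).
$$
Since $\lambda(g;a)>0$, we have $\lambda_0(g)=0$. Then $\lambda_0(D+g)\le\lambda_0(g)$ gives $\lambda_0(D)=0$. The assertion about $P_f$ now follows from (i). ∎

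Fix an elementary edge $e$, and define the $\sigma$-finite measure $\Sigma=P_e^{-1}\mu_e$. Since $P_e\mu_D=P^D\mu_e$, Lemma A.3 gives $\mu_D=P^D\Sigma$. Thus $\lambda(D;x)=\int P^D\chi^x\,d\Sigma$, and (A.1) becomes
$$
\iint V^DW^{D'}(\chi\chi')^x=B(D,D')\int P^{D+D'}\chi^x\,d\Sigma. \tag{A.7}
$$
Double integrals are with respect to $\Sigma\otimes\Sigma$. Identities between functions of $P$ and $P'$ are understood to hold almost everywhere.

### A.4 Reduction to one parameter

For $g=(a,c)\in K$, put $Y_g=P_g/\chi_a$ and $\xi_g=\chi_c/\chi_a$. Then
$$
V_g=\chi_a\chi_a'\,Y_g\xi_g',\qquad W_g=\chi_a\chi_a'\,Y_g'.
$$
Write $Y=Y_e$ and $\xi=\xi_e$.

**Lemma A.4.** *For each elementary $f$, we have $\xi_f=\xi$ and $Y_f=A_fY$ for a constant $A_f>0$. For every measurable $\Psi\ge0$,*
$$
\iint\Psi(Y\xi',Y',\chi\chi')=\nu\int_0^1\!\!\int\Psi(uY,(1-u)Y,\chi)\,d\Sigma\,\frac{du}{u(1-u)}. \tag{A.8}
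$$

*Proof.* By (A.7) and (A.5),
$$
\iint(V_eW_f-V_fW_e)^2=\{B(2e,2f)-2B(e+f,e+f)+B(2f,2e)\}\,\lambda(2e+2f)=0.
$$
Hence $Y_f/Y=(\xi'/\xi_f')(Y_f'/Y')$. The left side depends only on $P$, and the right side only on $P'$. Both therefore equal a constant $A_f$, and it follows that $\xi_f=\xi$.

The same two equations show that $(V_e,W_e,\chi\chi')$, under the finite measure $V_eW_e\,\Sigma\otimes\Sigma$, has the same moments as $(uP_e,(1-u)P_e,\chi)$ under $\nu\,du\otimes P_e^2\Sigma$. The two image measures coincide. Divide them by the product of the first two coordinates, and then divide each of those coordinates by the diagonal coordinate at $e^-$. The result is (A.8). ∎

Let $A$ be the matrix with entries $A_f$ at elementary edges and zero elsewhere.

We need one further consequence of the uniqueness of moments. Let $T(u)=T(u;Y,\chi)$ be measurable, and continuous in $u\in[0,1]$. Suppose that, with absolute convergence,
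$$
\int P_e^{i+j}\chi^{x+a}\int_0^1u^{i-1}(1-u)^{j-1}T(u)\,du\,d\Sigma=0\qquad(i,j\ge1,\ \text{all }x). \tag{A.9}
$$
Then, almost everywhere, $T$ vanishes identically in $u$. To see this, note that the polynomials with $i+j=d$ span all polynomials of degree at most $d-2$. So, for each $m$, the function $\int_0^1u^mT(u)\,du$ of $(P_e,\chi)$ is orthogonal to $P_e^d\chi^{x+a}$ for all $d\ge m+2$ and all $x$. It is therefore zero almost everywhere. As this holds for every $m$, continuity gives the claim.

**Lemma A.5.** *For $g=(a,c)\in K$, every elementary path from $a$ to $c$ has length $w(g)$, and*
$$
\xi_g=\xi^{w(g)},\qquad Y_g=\gamma_gY^{w(g)},\qquad\text{where }\gamma_g=(A^{w(g)})_{ac}/w(g)!.
$$

*Proof.* We use induction on the height, Lemma A.4 being the case of height one. Let $g$ be non-elementary, and write $w=w(g)$. Define
$$
\Phi(l,r)=\sum_{b\text{ intermediate}}\gamma_{ab}\gamma_{bc}\,l^{w(a,b)}r^{w(b,c)}.
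$$
By the induction hypothesis,
$$
\sum_{b\text{ intermediate}}P_{ab}P'_{bc}=\chi_a\chi_a'\,\Phi(Y\xi',Y'). \tag{A.10}
$$
The left side is at most one, and the exponents in $\Phi$ are integers bounded by the height of $g$. So $\Phi$ is a non-zero polynomial.

Let $\bar Y_g$ be the conditional expectation of $Y_g$ given $(Y,\chi)$ under $\mu_e$. It is finite, since $Y_g\le1/\chi_a$. As $P_e$ is a function of $(Y,\chi)$, we may replace $Y_g$ by $\bar Y_g$ in any $\Sigma$-integral against a non-negative function of $(Y,\chi)$. We first find $\bar Y_g$, and then show that the conditional variance is zero.

*The conditional mean.* Take $D=ie$ and $D'=je$ in (A.3). Evaluate the left side by (A.5), and the right side by (A.10) and (A.8). The result has the form (A.9), and yields
$$
\Phi(uY,(1-u)Y)=\{1-u^w-(1-u)^w\}\,\bar Y_g\qquad(0\le u\le1). \tag{A.11}
$$
Setting $u=1/2$ shows that $w>1$ and that $\bar Y_g=\phi(Y)$ for a polynomial $\phi$ with non-negative coefficients. The exponents present in $\phi$ are exactly the numbers $k=w(a,b)+w(b,c)$. For each of them $\xi_g=\xi_{ab}\xi_{bc}=\xi^k$, and so $\phi(Y)\xi_g'=\phi(Y\xi')$.

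Now take $D=g+ie$ and $D'=je$ in (A.7), and replace $Y_g$ by $\phi(Y)$ on both sides. By (A.8) and (A.5), we obtain (A.9) with $T(u)=\phi(uY)-u^w\phi(Y)$. Hence $\phi(y)=\gamma y^w$ for some $\gamma>0$, and $w(a,b)+w(b,c)=w$ for every intermediate $b$. This proves the assertions about paths and about $\xi_g$. Equation (A.11) becomes
$$
\Phi(u,1-u)=\gamma\{1-u^w-(1-u)^w\}. \tag{A.12}
$$
Differentiating at $u=0$ gives $w\gamma=(A^w)_{ac}/(w-1)!$, so $\gamma=\gamma_g$.

*The conditional variance.* Take $D=g$, $D'=e$ and $x=0$ in (A.3). By Lemma A.2, $B(g,e)-B(2g,e)=\nu/(2w)$. By (A.7), $B(g,e+g)\lambda(2g+e)=\iint V_gW_eW_g$. Therefore
$$
\frac{\nu}{2w}\int P_e\chi_a^2Y_g^2\,d\Sigma
=\iint W_e(\chi_a\chi_a')^2\,Y_g\,(\xi')^{w}\{Y_g'+\Phi(Y\xi',Y')\}.
$$
On the right, $Y_g$ and $Y'_g$ each occur to at most the first power, so we may replace them by $\gamma Y^w$ and $\gamma (Y')^w$. By (A.8) and (A.12), the right side equals
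$$
\nu\int_0^1u^{w-1}(1-u^w)\,du\int P_e\chi_a^2\,\gamma^2Y^{2w}\,d\Sigma
=\frac\nu{2w}\int P_e\chi_a^2\bar Y_g^2\,d\Sigma .
$$
These integrals are finite. Hence $\int P_e\chi_a^2(Y_g-\bar Y_g)^2d\Sigma=0$, and $Y_g=\gamma_gY^w$. ∎

### A.5 The slope and the Lévy measure

By Lemmas A.1 and A.5,
$$
P_{ac}=\chi_a\,(e^{YA})_{ac}\qquad\text{for all }a,c. \tag{A.13}
$$
Summing over $c$ gives $\chi_aF_a(Y)=1$, where $F_a(y)=\sum_c(e^{yA})_{ac}$ is a power series with non-negative, possibly infinite, coefficients. Apply (A.8) to the indicator of the set $\{(l,r,\chi):\chi_aF_a(l+r)\ne1\}$. We obtain
$$
F_a(Y\xi'+Y')=F_a(Y)F_a(Y')<\infty. \tag{A.14}
$$
The right side is symmetric in $P$ and $P'$. For $a=e^-$, the function $F_a$ is strictly increasing where it is finite, so $Y\xi'+Y'=Y'\xi+Y$. It follows that $\xi=1+\kappa Y$ for a constant $\kappa$.

Multiplying $Y$ by a positive constant and dividing $A$ by the same constant preserves (A.8), (A.13) and (A.14). We may therefore assume that $\kappa\in\{1,0,-1\}$. Since $\xi>0$, there is a unique $z\in(0,\infty)$ with $Y=\eta(z)$. Then
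$$
\xi=e^{\kappa z},\qquad Y\xi'+Y'=\eta(z+z').
$$

Let $\Lambda$ be the image of $\Sigma$ under $z$. For $a=e^-$, the integral $\int(1-\chi_a)\,d\Sigma$ is at most the exit rate of one particle from $a$. Also $1-\chi_a\ge A_eY/(1+A_eY)$. Hence $\int\min(z,1)\,\Lambda(dz)<\infty$, and
$$
h(\theta)=\int\eta(z)e^{-\theta z}\Lambda(dz)
$$
is positive and finite for $\theta\ge1$. For $\theta\ge2$, apply (A.8) with $\Psi=lr\exp\{-\theta\eta^{-1}(l+r)\}$:
$$
h(\theta)h(\theta-\kappa)=\nu\int\eta(z)^2e^{-\theta z}\Lambda(dz)=
\begin{cases}\nu\{h(\theta-\kappa)-h(\theta)\}/\kappa,&\kappa=\pm1,\\[2pt] -\nu\, dh/d\theta,&\kappa=0.\end{cases}
$$
In each case there is a constant $\sigma>-2$ such that $h(\theta)=\nu/(\theta+\sigma)$ for all integers $\theta\ge2$. Comparing the moments of $e^{-z}$ gives $\eta(z)\Lambda(dz)=\nu e^{-\sigma z}dz$. Since $\Lambda(1,\infty)$ is finite, this is (2.4) with $\rho>0$.

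In particular, $\Lambda$ is equivalent to Lebesgue measure on $(0,\infty)$. For any state $a$, the monotone function $\log F_a(\eta(z))$ is therefore finite everywhere, and it is continuous because $F_a$ is a power series. By (A.14) it is additive, so it equals $q_az$ for some constant $q_a$. Differentiation at zero gives $q_a=\sum_bA_{ab}$.

Thus $\chi_a=e^{-q_az}$. For an elementary edge $(a,b)$, the identity $\chi_b/\chi_a=e^{\kappa z}$ gives $q_a-q_b=\kappa$. Together with Lemma A.5, this shows that $Q=A-\operatorname{diag}(q)$ is graded, with edge set $K$. By (A.13) and (2.3), $P=e^{zQ}$. The rates on $K$ are therefore given by (2.5), which completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Stability is equivalent to the identity
$$
M(f;x+g^-)\,M(g;x+f^+)=M(g;x+f^-)\,M(f;x+g^+) \tag{B.1}
$$
for all edges $f,g$ and all $x$. For necessity, separate the step $(f+g;x)$ in both orders and argue as in Proposition 2.3. For sufficiency, note that possible records are dense. By (2.2), any division of a step into possible steps gives a product of single-move matrices. By (B.1), that product does not depend on the order of the moves.

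An edge of the independent component has $M$ equal to the identity. If $g$ is such an edge and $f$ belongs to a graded component, (B.1) reads $M(f;x+g^-)=M(f;x+g^+)$. By (2.6) this holds exactly when $q(g^-)=q(g^+)$, since the diagonal entry at $f^-$ is strictly increasing in $\theta$. This is condition 1. Within a single component, (B.1) always holds.

Now let $f\in K$ and $g\in K'$ belong to different graded components, with $w(f)=w'(g)=1$. Primes here refer to the second component. Put
$$
\theta=\sigma+q(x+f^-+g^-),\qquad \delta=q(g^-)-q(g^+),
$$
$$
\theta'=\sigma'+q'(x+f^-+g^-),\qquad\delta'=q'(f^-)-q'(f^+).
$$
Then (B.1) is
$$
R(\theta)R'(\theta'-\delta')=R'(\theta')R(\theta-\delta). \tag{B.2}
$$

Suppose that (B.2) holds for all $x$. There are no cycles, and $R(\theta)_{aa}=\theta/(\theta+q_a)$. So the diagonal entries show that
$$
\frac{\theta(\theta'-\delta')}{\theta'(\theta-\delta)}
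$$
does not depend on $x$. It tends to one along $x=n(f^-+g^-)$, and hence $\delta'\theta=\delta\theta'$ for all $x$.

Either $\delta=\delta'=0$, or $\theta'=c\theta$ for all $x$, where $c=\delta'/\delta>0$. In the latter case $q'=cq$ and $\sigma'=c\sigma$. Both slopes are one, so $\delta'=c$ and $\delta=1/c$, which forces $c=1$. Applying this to every such pair $f,g$ gives the two alternatives in condition 2.

Assume now that one of these alternatives holds, and invert (B.2) using $R(\theta)^{-1}=(\theta I-Q)/\theta$.

- If neither component changes the other's exit rates, (B.2) is equivalent to $QQ'=Q'Q$. Here $A$ commutes with $\operatorname{diag}(q')$, and $A'$ with $\operatorname{diag}(q)$. The condition is therefore $AA'=A'A$.
- If $(q,\rho)=(q',\rho')$, then $\theta=\theta'$ and $\delta=\delta'=1$. With $G=\theta I+\operatorname{diag}(q)$, we have $A'G=(G-I)A'$. Thus the inverse of the left side of (B.2) is
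$$
\frac{(G-I-A')(G-A)}{\theta(\theta-1)}=\frac{(G-I)(G-A-A')+A'A}{\theta(\theta-1)}.
$$
The inverse of the right side is obtained by exchanging $A$ and $A'$. Again the condition is $AA'=A'A$.

These equivalences hold for all positive values of the arguments of the resolvents. By (2.6), identity (B.1) for arbitrary edges $f\in K$ and $g\in K'$ then follows by exchanging adjacent factors one at a time. ∎
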